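# Spike Recovery from Folded Spline Samples: A Counterexample and a Short Proof of the Corrected Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo and Bhandari state that $K$ spikes, filtered by a compactly supported spline of degree $L$, can be recovered exactly from sufficiently dense modulo samples. This statement cannot be proved at its printed strength: when $2K>L+1$, it is false for every kernel and every sampling step. We prove a corrected theorem from Rolle's theorem and a one-line scaling identity. The proof needs no Fourier analysis and no Kolmogorov or Bernstein inequality, and its amplitude condition is weaker than the original one. At high dynamic range, the printed statement turns out to hold precisely when $2K\le L+1$. Any number of spikes can be recovered if they are known to be at least two sampling steps apart.

**Index Terms:** Modulo sampling, sparse recovery, splines, super-resolution, unlimited sensing.

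## I. Introduction

A range sensor aimed through a pane of glass receives its own pulse twice, once from the glass and once from the object behind it. The echoes may overlap, and one may be far stronger than the other. Such a scene and its response are modeled by

$$
s_K(t)=\sum_{k=0}^{K-1}\Gamma_k\,\delta(t-\tau_k),\qquad
g(t)=\sum_{k=0}^{K-1}\Gamma_k\,\psi(t-\tau_k), \tag{1}
$$

with real amplitudes, real delays and a known kernel $\psi$. Unlimited sensing [2] avoids saturation by recording the folded samples

$$
y[n]=\mathscr M_\lambda\big(g(nT)\big),\qquad n=0,\dots,N-1,\qquad T=\tau/N, \tag{2}
$$

where $\mathscr M_\lambda(x)$ is the representative of $x$ modulo $2\lambda$ in $[-\lambda,\lambda)$.

Guo and Bhandari [1, Theorem 2] take $\psi$ to be a compactly supported spline of degree $L$ with knot spacing $\gamma$. For pulses inside the observation window, they assert exact recovery of $s_K$ whenever

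$$
T\le\min\left(\frac{\tau}{L+2\zeta K},\;
\frac{\gamma}{\pi}\left(\frac{\mathcal K_L}{\mathcal K_{L-h}\,R(s_K)}\right)^{1/h}\right),
\qquad
R(s)=\frac{\|s\|_{\mathsf{TV}}\|\psi\|_\infty}{\lambda}, \tag{3}
$$

for some $h\in\{1,\dots,L\}$ and $\zeta\ge1$. Here $\mathcal K_j$ is the $j$th Bohr–Favard constant. The ratio $R$ measures dynamic range: no sample is folded when $R<1$, and [1] is concerned with $R\gg1$.

**I-A: What Is Missing in the Existing Proof?** The argument of [1] first unfolds finite differences of the samples, using Kolmogorov's inequality [3] and a sharp Bernstein inequality for splines [4]. It then replaces $\psi$ by a truncated Fourier series and applies Prony's method. The truncation is an approximation, but it is used as an equality. Proposition 1 shows that this gap cannot be filled, because distinct spike trains satisfying (3) can have identical samples even before folding.

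**I-B: The Main Idea.** We compare two candidate signals at a single sample, near the first spike at which they differ. Rolle's theorem supplies a sample at which their difference is nonzero. Rescaling the knots of $\psi$ from spacing $\gamma$ to spacing $T$ shows that this difference is smaller than $2\lambda$. Folding therefore cannot erase it.

**I-C: Related Work.** Spike recovery from folded samples was studied for other kernel classes in [5]–[7]. We know of no other proof or correction of the statement in [1]. Several of our ingredients have precedents.

- Proving uniqueness by examining a difference whose samples lie in $2\lambda\mathbb Z$ follows Bhandari and Krahmer [8]. Romanov and Ordentlich [9] unfold bandlimited signals with a prediction filter whose error is below the threshold.
- The degree condition $L\ge2K-1$ and local bounds on the number of spikes appear in the work of Dragotti, Vetterli and Blu [10] on unfolded samples. Alexandru and Dragotti [11] use knot-free intervals and recover spikes successively from their first nonzero samples.
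- Lemma 1 is a special case of the Schoenberg–Whitney theorem [12]. We prove it by the division-and-Rolle argument familiar from Descartes' rule of signs.

The step we have not seen elsewhere is the use of the kernel's own coefficients as the prediction filter.

**I-D: Contributions.**

- **Obstruction.** The printed statement fails whenever $2K>L+1$ (Proposition 1).
- **Theory.** We give a self-contained proof of a corrected sampling theorem (Theorem 1), and specialize it to condition (3) (Corollary 1).
- **Algorithms.** We give a closed-form decoder for separated spikes and, at a finer sampling step, a Prony decoder for unseparated ones.

**Notation.** A *train* is a finite real combination of Dirac masses, written with increasing delays and nonzero amplitudes. The zero train is allowed. We put $\|s\|_{\mathsf{TV}}=\sum_k|\Gamma_k|$, $\delta_u=\delta(\cdot-u)$ and $g[n]=g(nT)$. The function $t_+^L$ equals $t^L$ for $t>0$ and $0$ otherwise. Finally,

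$$
\mathcal K_j=\frac4\pi\sum_{i\ge0}\left(\frac{(-1)^i}{2i+1}\right)^{j+1}.
$$

## II. Exact Recovery from Folded Samples

**II-A: Problem Formulation.** Let $L\ge1$. The kernels of [1] are the nonzero, compactly supported combinations of B-spline shifts $\beta_L(t/\gamma-l)$, $l\in\mathbb Z$. Such a kernel is of class $C^{L-1}$ and is a polynomial of degree at most $L$ between consecutive knots.

We absorb a known translation into the delays so that the support begins at $0$ and ends at $J\gamma$. The two pieces meeting at $j\gamma$ differ by a multiple of $(t-j\gamma)^L$, so

$$
\psi(t)=\sum_{j=0}^{J}a_j\,(t-j\gamma)_+^L,\qquad a_0\ne0. \tag{4}
$$

As in [1], the pulses lie inside the observation window:

$$
0\le\tau_k<\tau-J\gamma. \tag{5}
$$

Thus $g$ vanishes outside $[0,\tau)$. *Exact recovery* on a class of trains means that distinct members of the class have distinct data (2).

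**II-B: Limits of Recovery.** Condition (3) allows any number of spikes to cluster. The degree of the kernel limits how many of them can be resolved.

> **Proposition 1.** Suppose that $2K>L+1$. For every kernel (4), every $\tau>J\gamma$, every $N$ and every $S>0$, there are two distinct trains satisfying (5), each with $K$ positive spikes and norm $S$, whose samples $g[0],\dots,g[N-1]$ coincide.

*Proof.* The functions $u\mapsto\psi(nT-u)$, $0\le n<N$, have finitely many knots in total. Choose an interval $[u,u+(2K-1)\varepsilon]\subset(0,\tau-J\gamma)$, with $\varepsilon>0$, that contains none of them. On this interval each function is a polynomial of degree at most $L<2K-1$. Hence

$$
\sum_{i=0}^{2K-1}(-1)^i\binom{2K-1}{i}\,\psi(nT-u-i\varepsilon)=0,\qquad 0\le n<N.
$$

The even and odd terms define two trains with equal samples. Each has $K$ positive spikes and norm $2^{2K-2}$. Rescale both to norm $S$. ∎

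Condition (3) depends on a train only through $K$ and its norm, and it holds for all large $N$. Proposition 1 therefore disproves [1, Theorem 2].

**Example.** Take the cubic kernel $\psi(t)=\beta_3(t-2)$, with $\gamma=1$, support $[0,4]$ and maximum $2/3$. Let $\tau=5$, $T=1/10$ and $\lambda=1/3$. The trains

$$
\delta_{0.01}+10\,\delta_{0.03}+5\,\delta_{0.05}
\qquad\text{and}\qquad
5\,\delta_{0.02}+10\,\delta_{0.04}+\delta_{0.06}
$$

have identical samples. Both have $R=32$. Since $\mathcal K_0=1$ and $\mathcal K_3=\pi^3/24$, condition (3) with $h=3$ and $\zeta=1$ reads $1/10\le\min(5/9,\,768^{-1/3})$, which is true.

Some restriction on $T/\gamma$ or on $R$ is also needed, even for $K=1$. For a weak spike in a long window, (3) permits $T>J\gamma$, and the whole pulse can fall between two samples.

**II-C: A Tool from Approximation Theory.** The only auxiliary result we need is a count of zeros.

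> **Lemma 1.** Let $1\le m\le L+1$, let $u_1<\dots<u_m$, and let $c_1,\dots,c_m$ be nonzero real numbers. Then $p(t)=\sum_{i=1}^m c_i(t-u_i)_+^L$ has at most $m-1$ distinct zeros in $(u_1,\infty)$.

*Proof.* We use induction on $m$, for all integers $L\ge m-1$ at once. The case $m=1$ is clear. If $m\ge2$, then $p$ has no zero in $(u_1,u_2]$. It is differentiable on $(u_2,\infty)$, since $L=1$ forces $m=2$. On that interval,

$$
(t-u_1)^{L+1}\,\frac{d}{dt}\,\frac{p(t)}{(t-u_1)^L}
=L\sum_{i=2}^m c_i\,(u_i-u_1)\,(t-u_i)_+^{L-1}.
$$

By induction the right side has at most $m-2$ zeros there. By Rolle's theorem, $p$ has at most $m-1$. ∎

**II-D: Main Result: The Corrected Sampling Theorem.** The integer $r$ below bounds the number of spikes in a cluster. Taking $r=K$ imposes no separation on a $K$-spike train. Taking $r=1$ allows any number of spikes at least $2T$ apart.

> **Theorem 1.** Let $r\ge1$ be an integer with $2r\le L+1$. Suppose that $2rT\le\gamma$, or that $\gamma/T$ is an integer. Let $\mathcal S_r$ be the class of trains $s$ that satisfy (5), have at most $r$ spikes in each interval $[t,t+2rT)$, and obey
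>
> $$
> (T/\gamma)^L\,\|s\|_{\mathsf{TV}}\,\|\psi\|_\infty<\lambda. \tag{6}
> $$
>
> Then distinct members of $\mathcal S_r$ have distinct folded samples.

*Proof.* Let $s\ne\tilde s$ belong to $\mathcal S_r$, with responses $g$ and $\tilde g$. Write $s-\tilde s=\sum_i c_i\delta_{u_i}$, where $u_1<u_2<\cdots$ and all $c_i\ne0$. Put

$$
p(t)=\sum_i c_i\,(t-u_i)_+^L .
$$

By (4) and the homogeneity of $t_+^L$, for every $d>0$,

$$
\sum_{j=0}^J a_j\,p(t-jd)=\Big(\frac d\gamma\Big)^{L}\sum_i c_i\,\psi\Big(\frac{\gamma\,(t-u_i)}{d}\Big). \tag{7}
$$

**Choosing the Sample.** The function $p$ vanishes on $(-\infty,u_1]$. The interval $(u_1,u_1+2rT]$ contains $2r$ points of the grid $T\mathbb Z$. Only the terms with $u_i<u_1+2rT$ contribute to $p$ on this interval, and there are at most $2r\le L+1$ of them. By Lemma 1, $p$ cannot vanish at all of these grid points. So there is a first grid point $t_*$ with $p(t_*)\ne0$, and

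$$
u_1<t_*\le u_1+2rT. \tag{8}
$$

**Evaluating It at Two Scales.** Set $t=t_*$ in (7), first with $d=\gamma$ and then with $d=T$. For $j\ge1$, the point $t_*-jd$ is either at most $u_1$ or an earlier grid point, so $p$ vanishes there. In both cases only the term $j=0$ remains on the left. Therefore

$$
g(t_*)-\tilde g(t_*)\;=\;a_0\,p(t_*)\;=\;\Big(\frac T\gamma\Big)^{L}\sum_i c_i\,\psi\Big(\frac{\gamma\,(t_*-u_i)}{T}\Big).
$$

The middle expression is nonzero. The last has modulus less than $2\lambda$, by (6) and $\sum_i|c_i|\le\|s\|_{\mathsf{TV}}+\|\tilde s\|_{\mathsf{TV}}$. Thus $g(t_*)$ and $\tilde g(t_*)$ are different modulo $2\lambda$. Both responses vanish outside $[0,\tau)$, so $t_*$ is one of the $N$ sampling instants. ∎

**Guarantees under the Original Sampling Condition.** Call a train *eligible* if it has at most $K$ spikes and satisfies the hypotheses (3) and (5) of [1].

> **Corollary 1.** Let $s_K$ be eligible, with exponent $h$ in (3).
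>
> **(a)** Suppose that $2K\le L+1$, and that at least one of the conditions $R(s_K)\ge K^h$, $\;2KT\le\gamma$, $\;\gamma/T\in\mathbb Z$ holds. Then the folded samples determine $s_K$ among all eligible trains.
>
> **(b)** Let $K$ and $L$ be arbitrary. Suppose that $R(s_K)\ge1$ and that the spikes of $s_K$ are at least $2T$ apart. Then the folded samples determine $s_K$ among all eligible trains with this separation.

*Proof.* We have $\mathcal K_0=1$. For $j\ge1$, the defining series gives

$$
1<\frac4\pi\Big(1-\frac19\Big)\le\mathcal K_j\le\frac4\pi\sum_{i\ge0}\frac1{(2i+1)^2}=\frac\pi2.
$$

Hence $(\mathcal K_L/\mathcal K_{L-h})^{1/h}\le\pi/2$, and (3) implies $(2T/\gamma)^hR\le1$. In particular, $R(s_K)\ge r^h$ implies $2rT\le\gamma$.

The conditions of Theorem 1 on $r$ and $T$ thus hold with $r=K$ in (a) and with $r=1$ in (b). In every case $T\le\gamma$, so each eligible train satisfies

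$$
(T/\gamma)^LR\le(T/\gamma)^hR\le2^{-h}<1.
$$

This is (6), and Theorem 1 applies. ∎

**Remarks.**

1. By Proposition 1 and Corollary 1(a), at any dynamic range $R\ge K^h$ the statement of [1] is true **if and only if** $2K\le L+1$. Proposition 1 also shows that the bound $2r\le L+1$ in Theorem 1 cannot be relaxed.
2. Condition (6) reads $T<\gamma R^{-1/L}$. For $R\ge1$, this threshold is at least twice the one in (3), for every $h$. The first term of (3) and the parameter $\zeta$ are never used.
3. Condition (6) is sharp for $L=1$. Take the hat kernel of height one, with $\gamma=qT$ for a positive integer $q$. The trains $\pm q\lambda\,\delta_0$ give equality in (6). Their samples are opposite integer multiples of $\lambda$, so they agree after folding.

## III. Recovery Algorithms

For known $K$, Theorem 1 reduces recovery to a finite algebraic problem. The knots of the functions $u\mapsto\psi(nT-u)$ divide the window into finitely many cells, and (6) bounds the number of folds. Each choice of cells for the delays and of fold counts for the samples turns (2), together with membership in $\mathcal S_r$, into a system of polynomial equations and inequalities. The true train is the only solution of these systems.

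In two cases we can replace this search by a direct procedure. Arithmetic is assumed exact, and $s$ denotes a nonzero train satisfying (5) and (6).

**III-A: Unfolding the Leading Edge.** For $t\le\tau_0+\gamma$, equation (4) gives $g(t)=a_0\sum_k\Gamma_k(t-\tau_k)_+^L$. Put $v[n]=\sum_{j=1}^J(a_j/a_0)\,g[n-j]$. Identity (7), applied to $s$ itself with $d=T$, together with (6), shows that $|g[n]+v[n]|<\lambda$ when $nT\le\tau_0+\gamma$. Consequently,

$$
g[n]=\mathscr M_\lambda\big(y[n]+v[n]\big)-v[n],\qquad 0<nT\le\tau_0+\gamma. \tag{9}
$$

This recursion starts from $g[n]=0$ for $n\le0$.

Once some spikes are known, subtracting their response from $y$ and applying $\mathscr M_\lambda$ gives the folded samples of the remaining train. It is therefore enough to find an initial group of spikes and repeat. By Theorem 1, the remaining data vanish only when no spike is left.

**III-B: Separated Spikes.** Suppose that $2T\le\gamma$ and $s\in\mathcal S_1$. Let $n$ be the first index with $nT>\tau_0$. Since $(n+1)T\le\tau_0+2T$, recursion (9) yields $g[n]$ and $g[n+1]$, and only the first spike contributes to them. Also $v[n]=0$, so $y[n]=g[n]\ne0$. Thus $n$ is the index of the first nonzero folded sample, and

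$$
\tau_0=nT-\frac{T}{\big(g[n+1]/g[n]\big)^{1/L}-1},\qquad
\Gamma_0=\frac{g[n]}{a_0\,(nT-\tau_0)^L}.
$$

**III-C: Unseparated Spikes.** Suppose that $s$ has at most $K$ spikes, $2K\le L+1$ and $(KL+1)T\le\gamma$. Then Theorem 1 applies with $r=K$. Run recursion (9) over the whole record, although its later values may be wrong. For $n=0,\dots,N-1-L$, perform the following steps until a candidate is accepted.

1. Interpolate the computed values at $nT,\dots,(n+L)T$ by a polynomial $P$ of degree at most $L$.
2. Seek a train $\tilde s$ with at most $K$ spikes such that $P(t)=a_0\int(t-u)^L\,d\tilde s(u)$. The coefficients of $P$ prescribe its moments of orders $0,\dots,L$. Prony's method computes a train with at most $K$ spikes from its moments of orders $0,\dots,2K-1$ [13], [10], so it finds $\tilde s$ if one exists.
3. Accept $\tilde s$ if it is nonzero, belongs to $\mathcal S_K$, is supported before $nT$, and reproduces $y[0],\dots,y[n+L]$.

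*Some candidate is accepted.* The interval $(\tau_0,\tau_0+\gamma]$ contains at least $KL+1$ grid points. They are shared among at most $K$ intervals $(\tau_k,\tau_{k+1}]$, the last of which is taken to be unbounded. One of these intervals contains $L+1$ of the points, say $nT,\dots,(n+L)T$. For this $n$, the train $\sum_{i\le k}\Gamma_i\delta_{\tau_i}$ passes all three steps.

*Every accepted candidate is correct.* Suppose that $s-\tilde s$ had a spike before $nT$. By (8), the folded samples of $s$ and $\tilde s$ would differ at an index at most $n+2K-1\le n+L$, contrary to step 3. Hence $\tilde s$ is exactly the part of $s$ before $nT$. At most $K$ rounds recover all of $s$.

## IV. Conclusion

The sampling theorem of [1] is false as printed, because a spline of degree $L$ sees only $L+1$ moments of a cluster inside a knot-free interval. With the cluster size and the sampling step bounded as in Theorem 1, exact recovery follows from a count of zeros and one identity evaluated at two scales.

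For signals large enough to fold, one case of the printed statement is not decided here: unseparated spikes with $2K\le L+1$, when $\gamma/T$ is a non-integer smaller than $2K$. Under (3), this can occur only if $R<K^h$. Like the theorem in [1], our results concern noiseless data, and we make no claim about stability under quantization.
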